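# On the CNF Size and Monotone Dimension of Read-k-Satisfy-j DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula is Read-k-Satisfy-j (RkSj) if no variable occurs in it more than $k$ times and no assignment satisfies more than $j$ of its terms. It is disjoint if $j=1$. Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth gave a read-twice disjoint formula on $n$ variables whose CNF size is $2^{\Omega(\sqrt n)}$, and asked whether RkSj formulas have small monotone bases.

We show that the largest CNF size and the largest decision tree size of an RkSj formula are both $2^{\Theta(\min\{n,\sqrt{jn}\,\log k\})}$, provided that $k\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$. The construction also gives a disjoint DNF with at most $n$ terms that needs $n^{\Omega(\sqrt n)}$ clauses, which is optimal up to the constant in the exponent. For every $k\ge2$, we show that the largest monotone dimension lies between $2^{\Omega(\min\{n,\,j\log^2k\})}$ and $n2^{O(j\log^2k)}$. It is therefore polynomial exactly when $j\log^2k=O(\log n)$.

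**Keywords:** DNF, CNF, unambiguous DNF, decision trees, monotone theory.

## 1 Introduction

A recurring problem in learning theory is to decide how much a boolean function can grow when it is moved from one representation to another. The answer determines which algorithms apply to which classes. For instance, Bshouty's monotone theory [Bsh95] learns a DNF formula efficiently if the formula also has a small CNF, or if a small *monotone basis* for it is known.

Aizenstein et al. [ABK+98] learned RkSj formulas in polynomial time for $kj=O(\log n/\log\log n)$, and then examined whether this follows from the monotone theory. Their Theorem 20 excludes the first route: a read-twice disjoint DNF may need about $2^{\sqrt{2n}}$ clauses. They left the second route open, and suspected that RkSj formulas do not always have small monotone bases. Their example has $k=2$ and $j=1$, so it does not say how either quantity depends on the two parameters of the class.

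Our first result (Theorem 14) shows how far that example can be improved. For $k\ge2$ and $j\le n$, we construct RkSj formulas whose CNF size is
$$2^{\Omega(\min\{n,\ \sqrt{jn}\,\log(2+k/\log n)\})},$$
and we prove that every RkSj formula has a decision tree of size $2^{O(\sqrt{jn}\,\log k)}$. Together with the trivial bound $2^n$, this determines the exponent up to a constant factor when $k\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$, and also when $k$ is constant. For the remaining values of $k$, a factor $O(\log\log n)$ in the exponent stays open. The construction is probabilistic. It also settles the question without a read restriction (Corollary 15): for $n^{1/2+\gamma}\le s\le2^{\sqrt n}$, the worst disjoint DNF with at most $s$ terms has CNF size $s^{\Theta(\sqrt n)}$.

Our second result (Theorem 16) answers the question about monotone bases. For $k\ge2$, all RkSj formulas have bases of polynomial size if and only if $j\log^2k=O(\log n)$. Small bases thus exist throughout the range learned in [ABK+98], and for disjoint formulas they exist up to $k=2^{O(\sqrt{\log n})}$. Beyond this threshold the suspicion is correct. Our basis depends on the formula, so it does not by itself give a learning algorithm. Both lower bounds are unconditional, and they limit every exact learner that must output a CNF, a decision tree, or a conjunction of unate functions.

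Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 derives the structural facts that we need, among them the decision tree bound. Section 5 gives the construction and its analysis. Section 6 treats monotone bases.

## 2 Related results

For unrestricted formulas of polynomial size, converting between DNF and CNF can cost $2^{n-\Theta(n/\log n)}$ [MRW05]. Disjointness lowers this cost considerably. It also makes learning easier: satisfy-$O(1)$ formulas can be learned in polynomial time as multiplicity automata [BBB+00]. That algorithm produces neither a CNF nor a monotone basis.

**Read-k disjoint DNF** The example of [ABK+98] has a variable for each edge of a tournament, and a term for each vertex saying that the vertex wins all its games. Under the name *sink*, the same function was later used to refute the log-approximate-rank conjecture [CMS20]. To our knowledge, $2^{\Omega(\sqrt n)}$ has remained the best published lower bound on the CNF size of a polynomial-size disjoint DNF on $n$ variables.

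**Disjoint DNF of small width** Disjoint formulas are also called *unambiguous*. Göös [Göö15] and Balodis et al. [BBG+21] separated their width from the width of an equivalent CNF. Pabbaraju [Pab26] obtained the optimal separation, with a disjoint DNF of width $O(m)$ on $m^2$ variables that needs clauses of width $\Omega(m^2)$. His lifting theorem gives a disjoint DNF with $O(m^2)$ variables, $2^{O(m)}$ terms and CNF size $2^{\Omega(m^2)}$.

For a budget of $s$ terms, this yields $s^{\Omega(\log s)}$ clauses. That is optimal at $s=2^{\Theta(\sqrt n)}$, but only quasipolynomial when $s$ is polynomial. Our bound $s^{\Omega(\sqrt n)}$ improves on both $s^{\Omega(\log s)}$ and $2^{\Omega(\sqrt n)}$, by an unbounded factor in the exponent, whenever $n^{1/2+\gamma}\le s\le2^{o(\sqrt n)}$.

**Monotone bases** Formulas with $O(\log n)$ terms have a basis of polynomial size [Bsh95]. Read-twice formulas with no bound on $j$ may need an exponential basis, by an observation of Bshouty reported in [ABK+98]. We know of no published bound that resolves the RkSj case.

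## 3 Preliminaries

Throughout, $n\ge2$, $k\ge2$ and $1\le j\le n$. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A DNF formula is a list of terms, none of which contains both a variable and its negation. Two terms *conflict* if one contains a variable and the other its negation. A *restriction* $\rho$ assigns values to some of the variables, and $|\rho|$ is their number. A term *survives* $\rho$ if $\rho$ falsifies none of its literals.

An assignment $x$ is a *negative example* of $F$ if $F(x)=0$. A *null cube* of $F$ is a subcube that consists of negative examples. The *CNF size* of $F$, the least number of clauses in an equivalent CNF, is also the least number of null cubes that cover the negative examples. The *decision tree size* is the least number of leaves in a tree for $F$, and it is at least the CNF size. We write $[a,x]$ for the smallest subcube containing the assignments $a$ and $x$.

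**Definition 1** ([Bsh95]) *A set $A\subseteq\{0,1\}^n$ is a* monotone basis *of $F$ if for every negative example $x$ there is an $a\in A$ such that $[a,x]$ is a null cube. The* monotone dimension *of $F$ is the least size of such a set.*

Equivalently, $F$ has a CNF in which each clause is falsified by a member of $A$. The monotone dimension is also the least number of unate functions whose conjunction is $F$. Indeed, the clauses falsified by one assignment form a unate CNF. Conversely, a unate function is monotone in some orientation of the cube, and the bottom point of that orientation is a basis for it. Adding unused variables changes none of these three measures.

**Definition 2** *A formula is $r$-*hard *if it has a nonempty set $Z$ of negative examples such that each null cube contains at most a $2^{-r}$ fraction of $Z$.*

An $r$-hard formula has CNF size at least $2^r$. Let $G^{(j)}$ denote the disjunction of $j$ copies of $G$ on separate sets of variables.

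**Property 3** *If $G$ is a read-$k$ disjoint DNF, then $G^{(j)}$ is RkSj. If $G$ is $r$-hard, then $G^{(j)}$ is $jr$-hard.*

**Proof:** An assignment satisfies at most one term in each copy, which gives the first statement. For the second, use the set $Z^j$. Every null cube of $G^{(j)}$ is a product of $j$ null cubes of $G$. ■

We often use the inequality $1-q\ge4^{-q}$, valid for $0\le q\le1/2$. We also use Harris's inequality [Har60]: for increasing events on independent bits, the probability that all occur is at least the product of their probabilities.

## 4 Conflicts in RkSj DNF formulas

Terms that are pairwise free of conflicts have a common satisfying assignment. A satisfy-$j$ formula must therefore contain many conflicts.

**Property 4** *Give the terms of a satisfy-$j$ formula nonnegative weights $w_t$ with sum $W$. Then*
$$\sum_t w_t^2+2\sum_{\{t,t'\}\text{ in conflict}}w_tw_{t'}\ \ge\ W^2/j .$$
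*In particular, if there are $E$ conflicting pairs among some $s$ of the terms, then $s+2E\ge s^2/j$.*

**Proof:** The Motzkin–Straus theorem [MS65] states that in a graph with no clique on $j+1$ vertices, twice the sum of $w_tw_{t'}$ over the edges is at most $(1-1/j)W^2$. Apply it to the graph of pairs that do not conflict, and subtract from $W^2$. ■

It follows that some variable occurs often with both signs. A decision tree makes progress by querying it.

**Lemma 5** *Let $M=\sqrt{jn}$. A satisfy-$j$ DNF with $s$ terms on at most $n$ variables has a decision tree with at most $e^{2M}(1+s/M)^{3M}$ leaves.*

**Proof:** We use induction on $s$, with $n$ and $j$ fixed. Assigning a variable preserves the satisfy-$j$ property.

If no two terms conflict, then $s\le j$. Query variables of the remaining terms until one term is satisfied or all are falsified. At each node, one of the two answers removes a term. A path has length at most $n$ and contains at most $j$ such answers, and their positions determine the path. The number of leaves is thus at most $\sum_{i\le j}\binom ni\le(en/j)^j\le e^{2M}$. The last step uses $1+2\ln r\le2r$ for $r=\sqrt{n/j}$.

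Otherwise, let $\alpha$ and $\beta$ be the numbers of positive and negative occurrences of a variable chosen to maximize $\alpha\beta$. We claim that
$$\alpha\beta\ge\frac{(s+M)^2}{9M^2}.$$
For $s\le2M$ this holds because $\alpha\beta\ge1$. For $s>2M\ge2j$, Property 4 gives at least $s^2/(4j)$ conflicting pairs. Hence $\alpha\beta\ge s^2/(4M^2)$, and the claim follows from $s+M\le3s/2$.

Query this variable. The two resulting formulas have $s-\alpha$ and $s-\beta$ terms. Put $A=3M\alpha/(s+M)$ and $B=3M\beta/(s+M)$, so that $AB\ge1$. The sum of the two inductive bounds, divided by the bound for $s$, is
$$\Big(1-\frac{\alpha}{s+M}\Big)^{3M}+\Big(1-\frac{\beta}{s+M}\Big)^{3M}\le e^{-A}+e^{-B}\le\frac1{1+A}+\frac1{1+B}\le1 .\qquad■$$

**Corollary 6** *Every RkSj formula on $n$ variables has a decision tree of size $2^{O(\sqrt{jn}\,\log k)}$.*

**Proof:** By Lemma 5, it suffices to show that $s\le kM$. This is clear if $s<2j$. Otherwise there are at least $s^2/(4j)$ conflicting pairs, and each variable accounts for at most $k^2/4$ of them. ■

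The rest of this section is needed only in Section 6. It describes the conflicts as seen from one assignment.

**Definition 7** *Fix an assignment $x$. For a term $t$, let $D_t$ be the set of variables whose literals in $t$ are falsified by $x$, and call $d_t=|D_t|$ the* distance *of $t$. A term $t'$* beats *$t$ if, for some $v\in D_t$, it contains the literal of $v$ that $x$ satisfies.*

If two terms conflict, then at least one of them beats the other. The next lemma extends Lemma 4 of [ABK+98] from distance one to every distance. The appendix shows that it is exact.

**Lemma 8** *In an RkSj formula, for every assignment $x$ and integer $d\ge1$, at most $j(2d(k-1)+1)\le2kjd$ terms have distance at most $d$.*

**Proof:** Suppose that there are $s$ such terms. Each is beaten by at most $d(k-1)$ terms, so they form at most $sd(k-1)$ conflicting pairs. Property 4 gives $s+2sd(k-1)\ge s^2/j$. ■

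Put $L=\lceil\log k\rceil$, and call a term *near* if its distance is at most $L$. A small set of near terms beats most of the other near terms many times.

**Lemma 9** *For every RkSj formula and assignment $x$, there is a set $\Lambda$ of at most $8jL$ near terms such that*
$$\sum_{t\text{ near},\ t\notin\Lambda}2^{-\beta(t)}\le j,$$
*where $\beta(t)$ is the number of members of $\Lambda$ that beat $t$.*

**Proof:** Denote the sum by $\Phi$, and build $\Lambda$ one term at a time. Initially $\Phi\le2kjL$, by Lemma 8. While $\Phi>j$, give each near term outside $\Lambda$ the weight $w_t=2^{-\beta(t)}$, and give all other terms weight zero. Let $W_t$ be the total weight of the terms that $t$ beats.

Property 4 implies that $\sum_tw_t(w_t+2W_t)\ge\Phi^2/j$. So some term $t$ of positive weight has $w_t+2W_t\ge\Phi/j$. Adding it to $\Lambda$ lowers $\Phi$ by $w_t+W_t/2\ge\Phi/(4j)$. After $8jL$ steps we would have $\Phi\le2kjLe^{-2L}\le j$, because $2kL\le4^L$. ■

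## 5 The Construction

The tournament formula on $m$ vertices has only $m$ terms, so $m$ well-chosen literals falsify all of them. We replace each vertex by a large group of terms, while keeping the number of variables at $O(m^2)$. The aim is that a restriction of about $mb$ variables, taken from a designated set of negative examples, still leaves a $2^{-O(b)}$ fraction of the terms alive.

Fix integers $b\ge1$ and $m\ge100b$, and put $h=17b+\lceil\log\log m\rceil$. Note that $h\le m$. The variables are arranged in $m$ *rows*. Row $i$ has $h$ *selector* variables and $m$ *cells* $(i,1),\dots,(i,m)$, and each cell holds two variables. Let $Z$ be the set of assignments in which every cell holds one 0 and one 1. The selectors are unconstrained.

Let $\pi_1,\dots,\pi_{3b}$ be permutations of $[m]$, to be chosen in Section 5.1. We run the procedure of Figure 1 once for every row $i$ and every $\sigma\in\{0,1\}^h$, with all random choices independent. The formula $G$ is the disjunction of the terms that are kept.

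> **Procedure** *draw-term*$(i,\sigma)$:
>
> 1. Begin with the $h$ literals that set the selectors of row $i$ to $\sigma$.
> 2. For each row $i'\ne i$, add a *piece* as follows.
>
>    (a) Choose a *level* $\ell\in[3b]$, with $\mathbf{Prob}[\ell\ge p]=2^{1-p}$ for $p\in[3b]$.
>
>    (b) Add both variables of the cell $(i,\pi_\ell(i'))$ as positive literals.
>
>    (c) For each $p\le\ell$, choose one of the two variables of the cell $(i',\pi_p(i))$ uniformly, and add its negation.
> 3. Keep the term if its $m-1$ levels sum to at most $5m$.

Figure 1: The Procedure *draw-term*

**Claim 10** *For all permutations and all random choices, $G$ is a disjoint DNF on at most $3m^2$ variables, and $Z$ consists of negative examples. The formula has at most $2^{18b}m\log m$ terms, each of length at most $8m$, and no variable occurs more than $2^{20b}\log m$ times.*

**Proof:** A term of row $i$ uses the cells of row $i$ only positively and all other cells only negatively, so it is satisfiable. It requires two 1's in some cell, so it is false on $Z$.

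Two terms of the same row conflict on a selector. Now let $t$ belong to row $i$ and $t'$ to row $i'\ne i$. Let $\ell$ be the level that $t$ chose for $i'$, and $\ell'$ the level that $t'$ chose for $i$. By symmetry we may assume that $\ell\le\ell'$. Then $t$ contains both variables of the cell $(i,\pi_\ell(i'))$, and $t'$ negates one of them.

There are $2m^2+mh\le3m^2$ variables, and each row has at most $2^h\le2^{18b}\log m$ terms. A kept term has at most $h+2m+5m\le8m$ literals. A selector occurs only in terms of its own row. A variable of the cell $(i,u)$ occurs only in terms of row $i$ and of the rows $\pi_p^{-1}(u)$. These are at most $3b+1\le2^{2b}$ rows. ■

### 5.1 Ordering the cells

A restriction can force a piece to a high level by blocking the cells of all its lower levels. We choose the permutations so that few blocked cells cannot do this for many pieces. For $B\subseteq[m]$, let $\mathit{depth}_B(u)$ be the largest $d\in\{0,\dots,3b\}$ such that $\pi_1(u),\dots,\pi_d(u)$ all lie in $B$.

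**Claim 11** *There are permutations such that $\sum_{u\in[m]}\mathit{depth}_B(u)<3b$ for every $B$ with $|B|\le b$.*

**Proof:** Let $\pi_1$ be the identity, and choose the others uniformly and independently. The statement is trivial for $B=\emptyset$, so fix $B$ of size $r$ with $1\le r\le b$. The elements of positive depth are exactly those of $B$.

If the depths sum to at least $3r$, then there are integers $c_u\ge0$, for $u\in B$, with sum $2r$ and with $\pi_2(u),\dots,\pi_{c_u+1}(u)\in B$. There are at most $\binom{3r-1}{r-1}\le8^r$ choices for these integers. A random permutation maps $c$ given points into $B$ with probability at most $(r/m)^c$. Hence each choice is realized with probability at most $(r/m)^{2r}$.

There are at most $(em/r)^r$ sets of size $r$. The probability that some $B$ fails is therefore at most
$$\sum_{r=1}^b(8er/m)^r\le\sum_{r\ge1}(8e/100)^r<1.\qquad■$$

We fix such permutations from now on.

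### 5.2 Surviving a restriction

Call a restriction $\rho$ *short* if it extends to a member of $Z$ and $|\rho|\le mb/4$. A short restriction never sets both variables of a cell to 1. So each choice in Step 2(c) agrees with it with probability at least $1/2$. This is the reason for having two variables in a cell.

**Claim 12** *Let $\rho$ be short. There are at least $m/2$ rows $i$ with the following property: for every $\sigma$ that agrees with $\rho$ on the selectors of row $i$, the term produced by draw-term$(i,\sigma)$ is kept and survives $\rho$ with probability at least $2^{-15b}$.*

**Proof:** Let $r_i$ be the number of variables of row $i$ that $\rho$ assigns, selectors included. Let $B_i$ be the set of $u$ such that $\rho$ assigns a variable of the cell $(i,u)$, so that $|B_i|\le r_i$. We measure the effect of the other rows on row $i$ by
$$w_i=\sum_{i'\ne i}\ \sum_{p:\ \pi_p(i)\in B_{i'}}2^{-p}.$$
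Each $\pi_p$ is a permutation, so $\sum_iw_i\le\sum_{i'}|B_{i'}|\le|\rho|$. Hence $\sum_i(r_i+w_i)\le mb/2$, and at least $m/2$ rows satisfy $r_i+w_i\le b$. Fix such a row $i$.

For $i'\ne i$, let $P_{i'}$ be the probability that the piece for $i'$ survives $\rho$. We bound it in two ways.

First, let $\delta_{i'}=\mathit{depth}_{B_i}(i')$. By Claim 11, $\sum_{i'}\delta_{i'}<3b$. Thus $\delta_{i'}+1$ is a possible level, and $\rho$ does not touch the cell that Step 2(b) uses at this level. The level is chosen with probability at least $2^{-(\delta_{i'}+1)}$. Each of the $\delta_{i'}+1$ choices in Step 2(c) then succeeds with probability at least $1/2$. Therefore
$$P_{i'}\ge4^{-(\delta_{i'}+1)}.\tag{1}$$

Second, a union bound over Steps 2(b) and 2(c) gives
$$1-P_{i'}\ \le\ q_{i'}:=\sum_{p:\ \pi_p(i')\in B_i}2^{1-p}+\sum_{p:\ \pi_p(i)\in B_{i'}}2^{-p}.\tag{2}$$
In the second sum, a failure at position $p$ needs both $\ell\ge p$ and the choice of a variable that $\rho$ sets to 1. Summing over $i'$, we get $\sum_{i'}q_{i'}\le2|B_i|+w_i\le2b$.

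If $q_{i'}\le1/2$, then (2) gives $P_{i'}\ge4^{-q_{i'}}$. If $q_{i'}>1/2$, we use (1). In both cases $P_{i'}\ge4^{-(\delta_{i'}+2q_{i'})}$. The pieces are independent, so the whole term survives with probability at least $4^{-(3b+4b)}=2^{-14b}$.

It remains to account for Step 3. A level is a truncated geometric variable, so $\mathbf E[(4/3)^\ell]\le\sum_{p\ge1}(2/3)^p=2$. By Markov's inequality, the term is discarded with probability at most $2^m(3/4)^{5m}\le2^{-m}$. Finally, $2^{-14b}-2^{-m}\ge2^{-15b}$. ■

### 5.3 Final analysis

**Lemma 13** *For all $b\ge1$ and $m\ge100b$, there is an outcome $G$ for which every null cube that meets $Z$ fixes more than $mb/4$ variables. This formula is $(mb/8)$-hard.*

**Proof:** Fix a short $\rho$. Each row found in the proof of Claim 12 has $r_i\le b$, so at least $2^{h-b}$ strings $\sigma$ agree with $\rho$ there. The terms are drawn independently. Hence the probability that no kept term survives $\rho$ is at most
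$$\exp\Big(-\frac m2\,2^{h-16b}\Big)\le\exp\Big(-\frac m2\,2^b\log m\Big)\le\exp(-mb\log m).$$
There are at most $(6m^2+1)^{mb/4}\le2^{(3/4)mb\log m}$ short restrictions. So, for some outcome, every short restriction leaves a surviving term and thus does not define a null cube.

A uniform member of $Z$ is generated by one fair coin for each cell and one for each selector. A cube that fixes more than $mb/4$ variables prescribes more than $mb/8$ of these coins. ■

**Theorem 14** *Let $n\ge2$, $k\ge2$ and $1\le j\le n$. Let $C$ be the largest CNF size, and $T$ the largest decision tree size, of an RkSj formula on $n$ variables. Then, with absolute constants,*
$$2^{\Omega(\min\{n,\ \sqrt{jn}\,\log(2+k/\log n)\})}\ \le\ C\ \le\ T\ \le\ 2^{O(\min\{n,\ \sqrt{jn}\,\log k\})}.$$
*In particular, if $k\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$, then $C$ and $T$ are both $2^{\Theta(\min\{n,\sqrt{jn}\,\log k\})}$.*

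**Proof:** The upper bound follows from Corollary 6 and $T\le2^n$. For the lower bound, put $m=\lfloor\sqrt{n/(3j)}\rfloor$. We apply Property 3 in each of three cases.

Suppose that $m\ge100$ and $k\ge2^{20}\log n$. Take the formula $G$ of Lemma 13 with
$$b=\min\Big\{\lfloor m/100\rfloor,\ \big\lfloor\tfrac1{20}\log(k/\log n)\big\rfloor\Big\}\ge1 .$$
By Claim 10, $G^{(j)}$ is an RkSj formula on at most $n$ variables. It is $(jmb/8)$-hard. Since $jm=\Theta(\sqrt{jn})$ and $jm^2=\Theta(n)$, this is the stated bound.

Suppose that $m\ge100$ and $k<2^{20}\log n$. Here the stated exponent is $O(\sqrt{jn})$, and the tournament formula of [ABK+98, Theorem 20 and Claim 21] suffices. It is a read-twice disjoint DNF on $\binom m2$ variables, each of its null cubes fixes at least $m$ variables, and it is true on a fraction $m2^{1-m}\le1/2$ of the assignments. It is therefore $(m-1)$-hard, and we take $j$ copies.

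Suppose that $m<100$, so that $j=\Omega(n)$. The formula $x\overline y\vee\overline xy$ is read-twice, disjoint and 1-hard. We take $\min\{j,\lfloor n/2\rfloor\}=\Omega(n)$ copies.

For the last statement, note that $k\ge(\log n)^{1+\gamma}$ implies $k/\log n\ge k^{\gamma/(1+\gamma)}$. ■

**Corollary 15** *Fix $\gamma>0$. For large $n$ and $s\ge n^{1/2+\gamma}$, the largest CNF size and the largest decision tree size of a disjoint DNF with at most $s$ terms on $n$ variables are both $2^{\Theta(\min\{n,\sqrt n\log s\})}$.*

**Proof:** The upper bound follows from Lemma 5 with $j=1$. For the lower bound, use Lemma 13 with $m=\lfloor\sqrt{n/3}\rfloor$ and
$$b=\min\Big\{\lfloor m/100\rfloor,\ \big\lfloor\tfrac1{18}\log\big(s/(m\log m)\big)\big\rfloor\Big\}=\Omega(\min\{\sqrt n,\log s\}).$$
By Claim 10, the formula has at most $s$ terms. ■

## 6 RkSj DNF has a small monotone basis exactly when $j\log^2k=O(\log n)$

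One member of a basis can serve exponentially many clauses, so a large CNF does not force a large basis. The right exponent here is $j\log^2k$, and it does not grow with $n$.

**Theorem 16** *Let $n\ge2$, $k\ge2$ and $1\le j\le n$. Every RkSj formula on $n$ variables has monotone dimension at most $n2^{O(j\log^2k)}$, and some such formula has monotone dimension $2^{\Omega(\min\{n,\,j\log^2k\})}$. Hence the largest monotone dimension is polynomial in $n$ if and only if $j\log^2k=O(\log n)$.*

**Proof:** The theorem rests on two claims, which we prove afterwards. Recall that $L=\lceil\log k\rceil$.

**Claim 17** *For every RkSj formula there is a distribution on assignments $a$ such that, for each negative example $x$, the cube $[a,x]$ is null with probability at least $2^{-340jL^2}$.*

**Claim 18** *For every positive multiple $m$ of 100, there is a disjoint DNF $H$ with at most $5000m^2$ variables and at most $2^{13000m}$ terms, and a nonempty set $Y$ of its negative examples, such that for each $a$ the cube $[a,x]$ is null for at most a $2^{-m^2}$ fraction of the points $x\in Y$.*

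For the upper bound, draw $n2^{340jL^2}$ assignments independently from the distribution of Claim 17. A given negative example is served by none of them with probability at most $e^{-n}$. There are at most $2^n$ negative examples, so some outcome is a basis.

For the lower bound, let $m$ be the largest multiple of 100 with $13000m\le\log k$ and $5000jm^2\le n$. If $m>0$, then $H^{(j)}$ is RkSj, and each $a$ serves at most a $2^{-jm^2}$ fraction of $Y^j$. The dimension is then at least $2^{jm^2}$, and $jm^2=\Omega(\min\{n,j\log^2k\})$.

If $m=0$, then $k=O(1)$ or $n=O(j)$. In either case $r=\min\{j,\lfloor n/2\rfloor\}$ is $\Omega(\min\{n,j\log^2k\})$. The disjunction of $r$ copies of $x\overline y\vee\overline xy$ has $2^r$ negative examples, and its null cubes are single points. Its dimension is therefore $2^r$. ■

We turn to the claims. The cube $[a,x]$ is null exactly when, for every term $t$, the assignment $a$ agrees with $x$ somewhere in $D_t$. A uniform $a$ is too weak for Claim 17, since about $kj$ different sets $D_t$ can be singletons. But the near terms themselves almost agree with $x$. We therefore let a random set of terms vote on the bits of $a$.

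**Proof of Claim 17:** Make each term a *voter* independently with probability $k^{-6}$. For a variable $v$ and a value $c$, count the voters that require $v=c$, and let $N(v,c)$ be the minimum of this count and $L$. Given the voters, choose the bits of $a$ independently, with $\mathbf{Prob}[a_v=c]$ proportional to $2^{N(v,c)}$. Each value then has probability at least $1/(1+2^L)\ge1/(2k)$. This distribution does not depend on $x$.

Fix a negative example $x$, so that all distances are at least 1. Take $\Lambda$ and $\beta$ from Lemma 9. Call a term *far* if $d_t>8k^2$, and let $U$ be the union of the sets $D_t$ over the terms that are not far. By Lemma 8, $|U|\le128k^5j$. So at most $128k^6j$ terms mention a variable of $U$, and they include all of $\Lambda$. The voters among these terms are exactly the members of $\Lambda$ with probability at least
$$k^{-48jL}\,(1-k^{-6})^{128k^6j}\ \ge\ 2^{-48jL^2-256j}.\tag{3}$$
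Fix any set of voters for which this happens, and let $P$ be the resulting product distribution of $a$.

We next remove the votes that are cast against $x$ on $U$. For $v\in U$, put $g_v=N(v,x_v)$ and $f_v=N(v,1-x_v)$. Then $\sum_{v\in U}f_v\le\sum_{t\in\Lambda}d_t\le8jL^2$. Let $P^*$ be the product distribution that equals $P$ outside $U$ and has $P^*[a_v\ne x_v]=1/(1+2^{g_v})$ for $v\in U$. Since $2^g+2^f\le2^f(2^g+1)$, each value of $a_v$ is at least $2^{-f_v}$ times as likely under $P$ as under $P^*$. Thus, for every $a$,
$$P(a)\ge2^{-8jL^2}P^*(a).\tag{4}$$

Let $q_t$ be the probability under $P^*$ that $a$ differs from $x$ on all of $D_t$. If $t$ is not far, then $D_t\subseteq U$, so
$$q_t\le2^{-d_t}\qquad\text{and}\qquad q_t\le2^{-\sum_{v\in D_t}g_v}\le2^{-\min\{L,\beta(t)\}}.$$
If $t$ is far, then $q_t\le e^{-d_t/(2k)}$. In all cases $q_t\le1/2$. We sum the $q_t$ in four groups, using Lemmas 8 and 9.

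- The members of $\Lambda$ contribute at most $4jL$.
- The other near terms contribute at most $\sum_t(2^{-\beta(t)}+2^{-L})\le j+2jL$.
- The terms with $L<d_t\le8k^2$ contribute at most $\sum_{d>L}2kjd\,2^{-d}=2kj(L+2)2^{-L}\le2j(L+2)$.
- The $i$th smallest distance is at least $i/(2kj)$. So the far terms contribute at most $e^{-2k}\sum_{i\ge1}e^{-i/(8k^2j)}\le8k^2e^{-2k}j\le j$.

The total is at most $14jL$. The event that $a$ agrees with $x$ somewhere in $D_t$ is increasing in the independent indicators of $a_v=x_v$. Harris's inequality therefore gives
$$P^*\big[\,[a,x]\text{ is null}\,\big]\ge\prod_t(1-q_t)\ge2^{-28jL}.$$
Combining this with (3) and (4) proves the claim, as $48+256+8+28=340$. ■

**Proof of Claim 18:** Take $G$ from Lemma 13 with $b=m/100$, and fix $z\in Z$. Every null cube that contains $z$ fixes more than $m^2/400$ variables.

Replace each variable of $G$ by the parity of a new block of 1601 variables. A term of length $w$ becomes $2^{1600w}$ terms, one for each way of assigning its blocks the required parities. The resulting formula $H$ is disjoint. By Claim 10, it has at most $5000m^2$ variables and at most $2^{18b}m\log m\cdot2^{12800m}\le2^{13000m}$ terms. Let $Y$ be the set of assignments whose block parities equal $z$.

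Fix $a$, and choose $x\in Y$ uniformly. Let $S$ be the set of blocks on which $x$ and $a$ are identical. Every other block takes both parities inside $[a,x]$. So the block parities of the points of $[a,x]$ fill the subcube through $z$ that fixes exactly $S$. If $[a,x]$ is null, it follows that $|S|>m^2/400$.

The blocks enter $S$ independently, each with probability at most $2^{-1600}$, and there are at most $2^{3m^2}$ possible sets $S$. The cube is therefore null with probability at most $2^{3m^2}2^{-4m^2}=2^{-m^2}$. ■

## 7 Bibliographic Remarks

Section 5 builds on the tournament of [ABK+98] and on an idea of Pabbaraju [Pab26]. He makes terms from different buckets conflict by ordering the variables of each pair of buckets and comparing first positions, which have geometric tails. The pieces of Figure 1 use that mechanism. His family contains all half-size subsets of each bucket, so it has exponentially many terms. What is added here is the two-variable cells, the independent levels, and the survival estimate of Claim 12. That estimate holds at every scale $b$, and it is what allows so few terms to be kept.

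The counting of conflicts in Section 4 is standard. A bound of $O(k\sqrt{jn})$ on the number of terms is attributed to Matar [Mat93] in [ABK+98], and a similar count for tautologies appears in [CIR26]. Splitting on a frequent variable, as in Lemma 5, follows [EH89, FK96]. Lemma 9 combines the familiar greedy argument for dominating a tournament with multiplicative weights. The parity substitution in Claim 18 is also standard, and that claim could be derived from the formula of [Pab26] in place of ours. The main new part of Theorem 16 is the matching upper bound.

## References

[ABK+98] H. Aizenstein, A. Blum, R. Khardon, E. Kushilevitz, L. Pitt, and D. Roth. On learning read-k-satisfy-j DNF. *SIAM Journal on Computing*, 27(6):1515–1530, 1998. Statement numbers refer to the manuscript of December 1995.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

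[BBG+21] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. In *Proceedings of FOCS*, pages 116–124, 2021.

[Bsh95] N. H. Bshouty. Exact learning boolean functions via the monotone theory. *Information and Computation*, 123(1):146–153, 1995.

[CIR26] J. Campbell, D. Ibaibarriaga, and L. Reyzin. Expressivity of contradiction graphs. arXiv:2605.20434, 2026.

[CMS20] A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *J. ACM*, 67(4), 2020.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[FK96] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21(3):618–628, 1996.

[Göö15] M. Göös. Lower bounds for clique vs. independent set. In *Proceedings of FOCS*, 2015.

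[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[Mat93] S. Matar. Learning with minimal number of queries. Master's thesis, 1993. Cited from [ABK+98].

[MRW05] P. B. Miltersen, J. Radhakrishnan, and I. Wegener. On converting CNF to DNF. *Theoretical Computer Science*, 347:325–335, 2005.

[MS65] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[Pab26] C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.

## 8 Appendix: Lemma 8 is Exact

We adapt the cyclic example of Givaty that is given in the appendix of [ABK+98]. Put $r=2d(k-1)+1$, and take terms $t_0,\dots,t_{r-1}$ with indices modulo $r$. For each $i$ and each $c\in[d]$, introduce a variable that is negated in $t_i$ and positive in the $k-1$ terms
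$$t_{i+(c-1)(k-1)+1},\ \dots,\ t_{i+c(k-1)}.$$

This formula is read-$k$. It is disjoint, because any two indices are within cyclic distance $d(k-1)$ of each other. Every term has distance exactly $d$ from the all-ones assignment, so $j$ copies attain the bound $j(2d(k-1)+1)$.

For $d=1$, the falsified variables of the terms are all different. Hence the best possible bound in Lemma 4 of [ABK+98], which is placed there between $kj$ and $2kj$, is exactly $(2k-1)j$.
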